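# Limits of Cost Function Design in Gaussian Mixture Reduction with Composite Transportation Divergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian mixture can be reduced to $M$ components by minimizing a composite transportation divergence (CTD). The user chooses a cost function and a regularization strength. We study how much accuracy these choices can buy when they are made before the mixture is seen. The components lie in a fixed compact convex parameter set, and we consider the worst integrated squared error (ISE) of a global minimizer. For every cost that admits barycenters and every regularization strength, this error decays at most polynomially in $M$, whereas the best reduction in dimension $d$ has error $\exp(-\Omega(M^{1/d}))$. For zero-mean mixtures whose covariances range over a full-dimensional set, the best rate over all such costs is exactly $M^{-8/(d(d+1))}$. For costs locally comparable to a power of the parameter distance, we determine the best rate on every compact convex set. It is $M^{-6/d}$ for free means with a common covariance, and $M^{-8/(d(d+3))}$ when all parameters vary. Hard clustering with the Kullback–Leibler cost attains all three rates. For spherical mixtures with $d\ge2$, we construct a discontinuous cost, depending on $M$, that has a faster rate than every fixed cost of power type.

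## I. Introduction

Finite Gaussian mixtures are closed under the products and convolutions used in filtering and message passing, but each such operation multiplies the number of components. Gaussian mixture reduction (GMR) keeps this number under control. Let $\phi_\theta$ be the Gaussian density on $\mathbb R^d$ with parameter $\theta=(\mu,\Sigma)\in\Theta=\mathbb R^d\times S_d^+$, and write $\phi_G=\int\phi_\theta\,dG(\theta)$. Given $G=\sum_{n=1}^Nw_n\delta_{\theta_n}$, GMR seeks a mixing distribution $\widetilde G$ with at most $M$ atoms for which the integrated squared error (ISE)
$$D_{\rm ISE}(G,\widetilde G)=\|\phi_G-\phi_{\widetilde G}\|_2^2$$
is small.

Zhang, Zhang and Chen [1] choose $\widetilde G$ by minimizing an entropy-regularized composite transportation divergence (CTD), built from a cost $c$ between single Gaussians. The Kullback–Leibler (KL) cost recovers clustering with moment matching [2]. A main message of [1] is that other costs can do better. In their simulations the ISE cost outperforms the KL cost, and it can come close to the expensive direct minimization of the ISE [3]. This raises the question of how far a well-designed cost can go. Ma, Wu and Yang [4, Section 1.3] also note that convergence rates of reduction algorithms are unknown.

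In this paper, we answer the question in terms of the worst-case rate in $M$. The components lie in a compact convex set of dimension $k\ge1$, and the worst case is taken over mixtures and over global minimizers of the CTD. Our contributions are as follows.

- **A lower bound for all costs.** No cost that admits barycenters, with any regularization strength, achieves more than a polynomial rate. The cost may be discontinuous and may depend on $M$. When the covariance determines the component, the best rate over all these costs is exactly $M^{-4/k}$.

- **Exact rates for costs of power type.** For costs locally comparable to a power of the parameter distance, the best rate is $M^{-6/k}$ if all components share a covariance, and $M^{-4/k}$ otherwise. The KL and ISE costs both attain it without regularization.

- **A square law.** For smooth costs, the ISE after any barycenter update is at most a constant times the *square* of the transportation cost. This sharpens the linear bound in [1]. The reverse inequality holds when the covariance determines the component and the components lie in a small set.

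- **A cost with a faster rate.** When the class has more free mean parameters than covariance parameters, and at least one of the latter, a discontinuous cost depending on $M$ improves the exponent $4/k$.

Section II reviews earlier error bounds. Section III states our results, Section IV specializes them to common mixture classes, and Section V concludes. The proofs are in the appendices.

## II. Existing Results on the Reduction Error

### A. Bounds through the transportation cost

If $c$ is a jointly convex divergence, the CTD bounds the same divergence between the two mixtures [1, Theorem 5]. Similar bounds underlie greedy merging [5], [6]. With the ISE cost and a $k$-dimensional parameter set, this gives an ISE of $O(M^{-2/k})$.

These are upper bounds only. Our results show that their exponent is too small by a factor of two or three.

### B. Quantization

Unregularized CTD reduction is a quantization problem on $\Theta$. The decay of the optimal objective is known for powers of norms [7] and for Bregman divergences [8], [9]. Stationary quadratic quantizers integrate smooth functions with an error bounded by a multiple of their mean squared distortion [10], and expansions of this error are given in [11]. Our upper bounds adapt that second-order argument. They also use the "micro-macro" inequality of [12], integrated over the position of a new center as in [13].

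In these works the distortion function is prescribed. Our lower bounds, by contrast, must hold for a cost that was designed to make the errors of different clusters cancel.

### C. Best approximation

Matching many moments at once gives exponentially accurate finite mixtures [14]. Sharp rates for univariate location mixtures are in [4]. For a Gaussian mixing distribution, [15] contrasts the exponential accuracy of Gauss quadrature with the polynomial accuracy of particular quantization and central limit schemes.

Those comparisons leave open whether some other cost reproduces the accuracy of quadrature. We show that, in the worst case, none does.

## III. Error of CTD-Based Reduction

### A. Setting

Let $|\cdot|$ be the Euclidean norm, and put $\varrho(\theta,s)=\min\{1,|\theta-s|\}$. Fix a compact convex set $K\subset\Theta$ of dimension $k\ge1$. Let $q$ be the dimension of the set of covariance matrices occurring in $K$, and let $p=k-q$. Thus $p$ is the number of directions in which the mean can move while the covariance is held fixed. All original mixing distributions are finitely supported in $K$.

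A *plan of order $M$* for $G$ consists of centers $s_1,\dots,s_M\in\Theta$ and a nonnegative $N\times M$ matrix $\pi$ with row sums $w_n$. Its weights, clusters and output are
$$\widetilde w_m=\sum_n\pi_{nm},\qquad \nu_m=\frac1{\widetilde w_m}\sum_n\pi_{nm}\delta_{\theta_n},\qquad \widetilde G=\sum_m\widetilde w_m\delta_{s_m}.$$
Centers may coincide and need not lie in $K$. Terms with $\widetilde w_m=0$ are read as zero. As in [1, Theorem 1], CTD reduction with cost $c$ and regularization strength $\lambda\ge0$ returns the output of a plan that minimizes
$$\sum_{n,m}\pi_{nm}c(\theta_n,s_m)+\lambda\sum_{n,m}\pi_{nm}(\log\pi_{nm}-1).\tag{1}$$
We call such a plan *optimal*. A *barycenter* of $\nu$ is a minimizer of $s\mapsto\int c(\theta,s)\,d\nu(\theta)$ over $\Theta$.

In an optimal plan, each center of positive weight is a barycenter of its cluster. If $\lambda=0$, mass goes only to cheapest centers. If $\lambda>0$, then
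$$\pi_{nm}=w_n\frac{F(\theta_n,s_m)}{Z(\theta_n)},\qquad F=e^{-c/\lambda},\qquad Z(\theta)=\sum_mF(\theta,s_m),\tag{2}$$
and the centers maximize $\int\log Z\,dG$.

**Definition 1 (Classes of costs).** Let $c:K\times\Theta\to[0,\infty)$.

1. The cost is *admissible* if every finitely supported distribution on $K$ has a barycenter.
2. It is *regular* (of power type) of degree $r>0$ if it is admissible and, for some $a,A,\rho_0>0$,
$$c(\theta,s)\ge a\varrho(\theta,s)^r\ \text{ for all }s,\qquad c(\theta,s)\le A|\theta-s|^r\ \text{ if }\operatorname{dist}(s,K)\le\rho_0.\tag{3}$$
3. It is *smooth* if it is regular of degree two, it extends to a $C^3$ function on $\Theta\times\Theta$, and all its barycenters lie in one compact subset of $\Theta$.

Admissibility says only that the update step of the majorization-minimization (MM) algorithm in [1] is defined. It implies that optimal plans exist. The KL cost $D_{\rm KL}(\phi_\theta\|\phi_s)$ and the ISE cost $\|\phi_\theta-\phi_s\|_2^2$ are smooth. Appendix A verifies these facts.

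**Definition 2 (Worst-case error).** $R_M(c,\lambda)$ is the supremum of $D_{\rm ISE}(G,\widetilde G)$ over all $G$ on $K$ and all optimal plans of order $M$ for $G$.

A statement about all costs has to range over all optimal plans. Under $c\equiv0$ and $\lambda=0$ every plan is optimal, so a tie-breaking rule could hide any algorithm.

Below, $\kappa$ and $C$ are positive constants that may change from line to line. They depend on $K$, and on $c$ when $c$ is assumed regular or smooth. They never depend on $M$, $\lambda$ or $G$.

### B. Lower bounds

**Theorem 1 (Arbitrary costs).** *There are $\kappa>0$, depending only on $K$, and an absolute constant $\beta_0$ such that, for every admissible $c$, every $\lambda\ge0$ and every $M\ge1$:*

1. *$R_M(c,\lambda)\ge\kappa M^{-4/q}$ if $q\ge1$;*
2. *$R_M(c,\lambda)\ge\kappa M^{-8/(p-1)}$ if $p\ge2$;*
3. *$R_M(c,\lambda)\ge\kappa M^{-\beta_0}$ if $p=1$.*

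The proof is in Appendix B. At least one case applies to every $K$. Since $\kappa$ does not depend on $(c,\lambda)$, both may be chosen as functions of $M$.

The idea is as follows. A cluster cannot usually be represented exactly by one Gaussian, but the errors of different clusters might cancel. However, (1) is a sum over clusters, so any subfamily of an optimal plan is optimal for the mixture that it serves. We solve a problem of order $2M$ and keep $M$ clusters whose errors do not cancel. Their union is a mixture on which the given cost fails. This step introduces no ties: if the larger optimal plan is unique up to relabeling, so is the smaller one.

For regular costs we can also control the shape of the clusters.

**Theorem 2 (Regular costs).** *Let $c$ be regular. For every $\lambda\ge0$ and $M\ge1$,*
$$R_M(c,\lambda)\ge\begin{cases}\kappa M^{-4/k}&\text{if }q\ge1,\\ \kappa M^{-6/k}&\text{if }q=0,\end{cases}$$
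*where $\kappa$ depends only on $K,r,a,A,\rho_0$.*

The proof is in Appendix B. In both theorems the original mixture has at most $4M$ components. The same lower bounds hold for the squared $L_1$ distance and hence, by Pinsker's inequality, for the KL divergence between the mixtures.

### C. Upper bounds

The next result does not require optimality. It applies after every minimization step of the MM algorithm.

**Theorem 3 (Square law).** *Let $c$ be smooth. Consider any plan whose centers are barycenters of their clusters, and let $J=\sum_{n,m}\pi_{nm}c(\theta_n,s_m)$. Then*
$$D_{\rm ISE}(G,\widetilde G)\le CJ^2.$$
*If $p=0$, there is $\eta>0$, depending on $K$ and $c$, such that $D_{\rm ISE}(G,\widetilde G)\ge\kappa J^2$ whenever the support of $G$ has diameter at most $\eta$.*

**Theorem 4 (Attainment).** *Every smooth cost satisfies $R_M(c,0)\le CM^{-4/k}$. If $q=0$, the KL cost and the ISE cost satisfy $R_M(c,0)\le CM^{-6/k}$.*

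The proofs are in Appendix C. Theorem 4 shows that Theorem 2 is sharp for every $K$, and that Theorem 1 is sharp when $p=0$. In that case
$$\kappa M^{-4/k}\le\inf_{c\text{ admissible},\ \lambda\ge0}R_M(c,\lambda)\le CM^{-4/k}.$$

The regularity assumption in Theorem 2 cannot be dropped in general.

**Theorem 5 (A cost with a faster rate).** *Suppose $p>q\ge1$. For every $M$ there is an admissible cost $c_M$, vanishing exactly on the diagonal, such that*
$$R_M(c_M,0)\le CM^{-6/(p+2q)},$$
*where $C$ depends only on $K$. The exponent $6/(p+2q)$ is larger than $4/k$.*

The proof is in Appendix C. The cost favors clusters of width $h$ in the mean and $h^2$ in the covariance. It is discontinuous, and we do not propose it for practical use.

### D. Connection with existing methods

*1) Clustering-based methods.* By Theorems 2 and 4, the KL and ISE costs have worst-case errors of the same order on every $K$. The advantage of the ISE cost observed in [1] can therefore improve the worst case only by a factor independent of $M$. The same holds for entropic regularization.

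The formulation in [1] of the soft clustering method of [16] adds a multiple of $\sum_m\widetilde w_m\log\widetilde w_m$ to (1). Theorem 1 remains true with this term, as noted after Lemma 1.

Theorems 1 and 2 concern a pair $(c,\lambda)$ fixed before the mixture is seen. For smooth $c$ and $p=0$, Theorem 3 also covers a $\lambda$ tuned to the mixture. Take $G$ uniform on $4M$ points that lie in a set of diameter $\eta$ and are separated by $\kappa M^{-1/k}$. By (7) and (11) below, every plan of order $M$ in Theorem 3 has $J\ge\kappa M^{-2/k}$. Hence every MM iterate has ISE at least $\kappa M^{-4/k}$, for all $\lambda$ and all initial values.

*2) Direct minimization of the ISE.* The following bound comes from the standard moment argument [4], [14]. We include a proof in Appendix C to cover varying covariances.

**Proposition 1.** *For every $G$ on $K$ and every $M$, there is $G'$ supported on at most $M$ atoms of $G$ such that*
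$$D_{\rm ISE}(G,G')\le C\exp(-\kappa M^{1/d}).\tag{4}$$

Thus, as $\varepsilon\to0$, the minimum ISE reduction reaches accuracy $\varepsilon$ with $O(\log^d(1/\varepsilon))$ components. By Theorem 1, a CTD reduction needs a positive power of $1/\varepsilon$ components to give the same guarantee.

## IV. Examples

Table I lists the rates for four common classes. We take $d\ge2$, $|\mu|\le1$ and $I\preceq\Sigma\preceq2I$, and write $D=d(d+1)/2$.

**Table I.** Worst-case ISE of CTD reduction, up to constant factors.

| Components | $(p,q)$ | Lower bound for all admissible costs | Best rate of a fixed regular cost |
|---|---|---|---|
| $\mu=0$ | $(0,D)$ | $M^{-4/D}$ | $M^{-4/D}$ |
| $\Sigma=I$ | $(d,0)$ | $M^{-8/(d-1)}$ | $M^{-6/d}$ |
| $\mu$ and $\Sigma$ free | $(d,D)$ | $M^{-4/D}$ | $M^{-4/(D+d)}$ |
| $\Sigma=\sigma^2I$ | $(d,1)$ | $\max\{M^{-4},M^{-8/(d-1)}\}$ | $M^{-4/(d+1)}$ |

For zero-mean mixtures in $\mathbb R^3$, the best cost needs order $\varepsilon^{-3/2}$ components to guarantee ISE at most $\varepsilon$. When all parameters are free, no cost can improve the exponent of KL clustering by a factor larger than $(d+3)/(d+1)$. For spherical mixtures, Theorem 5 achieves $M^{-6/(d+2)}$.

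## V. Conclusion

The additivity that makes CTD reduction easy to compute also limits its accuracy, because it prevents any reliable cancellation between clusters. On compact convex classes this forces a polynomial worst-case error for every admissible cost. Hard KL clustering already has the best rate among regular costs. It has the best rate among all admissible costs when the covariance determines the component.

We have not determined the best exponent over all admissible costs when $p\ge1$. Theorem 5 shows that it can exceed the exponent for regular costs. For $p\ge1$, the effect of tuning $\lambda$ to the mixture also remains open.

## Appendix A. Optimal Plans and Standard Costs

Let $c$ be admissible. After minimization over the centers, the first sum in (1) is a finite concave function of $\pi$ on a polytope. It is therefore lower semicontinuous [17, Theorem 10.2]. The second sum is continuous, so an optimal plan exists.

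The KL and ISE costs are infinitely differentiable and vanish only on the diagonal. Their Hessians in $s$ on the diagonal are positive definite, because the first parameter derivatives of $\phi_s$ are linearly independent. This gives (3) with $r=2$ for $s$ in any compact set. It remains to consider $s$ leaving every compact subset of $\Theta$, and to locate the barycenters.

The KL cost tends to infinity along such a sequence, uniformly on $K$. Put $\bar\theta=\int\theta\,d\nu$, and let
$$s_\nu=\bar\theta+(0,\operatorname{Cov}_\nu\mu)$$
be the moment matching parameter. Since $\log\phi_s$ is quadratic, $\int D_{\rm KL}(\phi_\theta\|\phi_s)\,d\nu$ and $D_{\rm KL}(\phi_{s_\nu}\|\phi_s)$ differ by a term free of $s$. The barycenter is therefore $s_\nu$, which stays in a compact set.

An ISE barycenter minimizes $\|\phi_s\|_2^2-2\langle\phi_\nu,\phi_s\rangle$, or equivalently $\|\phi_\nu-\phi_s\|_2$. At $s=(0,tI)$ with a large fixed $t$, the first expression is below a negative constant for all $\nu$ on $K$. If $s$ leaves every compact set, then along a subsequence either $\|\phi_s\|_2\to\infty$ or $\phi_s\to0$ weakly in $L_2$. The densities $\phi_\nu$ lie in a compact subset of $L_2$, so in both cases the expression has nonnegative lower limit, uniformly in $\nu$. Hence barycenters exist and stay in a compact set. Taking $\nu=\delta_\theta$ shows that the cost is bounded away from zero outside a compact set.

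## Appendix B. Proofs of the Lower Bounds

We write $V(\nu)=\int|\theta-\bar\theta|^2d\nu$.

### A. Removing cancellation

**Lemma 1.** *Take an optimal plan of order $2M$ for $G$ and a function $\psi\in L_2$. Put $e_m=\widetilde w_m\int\psi\,(\phi_{\nu_m}-\phi_{s_m})$. There are a distribution $G'$ on the support of $G$ and an optimal plan of order $M$ for $G'$ whose output $\widetilde G'$ satisfies*
$$\Big|\int\psi\,(\phi_{G'}-\phi_{\widetilde G'})\Big|\ge\frac14\sum_{m=1}^{2M}|e_m|.$$

*Proof.* Let $\mathcal I$ be a set of $M$ indices with $W=\sum_{m\in\mathcal I}\widetilde w_m>0$, and put $G'=W^{-1}\sum_{m\in\mathcal I}\widetilde w_m\nu_m$. The columns in $\mathcal I$, divided by $W$, form a plan for $G'$ together with their centers.

This plan is optimal. Indeed, multiplying a matrix of total mass one by $W$ multiplies (1) by $W$ and adds the constant $\lambda W\log W$. A better plan for $G'$ could thus be rescaled and substituted for the columns in $\mathcal I$, which would improve the plan for $G$. For this $G'$, the integral in the lemma equals $W^{-1}\sum_{m\in\mathcal I}e_m$, and $W\le1$.

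It remains to choose $\mathcal I$. We may assume that some $e_m$ is nonzero and, after changing the sign of $\psi$, that at least $M$ of them are nonnegative. Let $S_1$ be the sum of the $M$ largest and $S_2$ the sum of the others. The positive terms add up to at most $2S_1$, so
$$\sum_m|e_m|\le4S_1-(S_1+S_2)\le4\max\{S_1,|S_2|\}.$$
One of these two index sets works. ∎

A multiple of $\sum_m\widetilde w_m\log\widetilde w_m$ is also continuous, is additive over columns, and rescales in the same way. Adding it to (1) affects neither this lemma nor the proof of Theorem 1.

### B. Detecting a non-Gaussian cluster

Fix an integer $L\ge4$. It is the absolute constant chosen in Case 3 below, and $L=4$ suffices everywhere else. For a density $f$, let $f^\sharp$ be the density proportional to $f(x)e^{-|x|^2/2}$. Let $\Gamma(\nu)$ be the largest absolute value of a joint cumulant of $\phi_\nu^\sharp$ of order between $3$ and $L$. For multi-indices $|\gamma|\le L$, put $\psi_\gamma(x)=x^\gamma e^{-|x|^2/2}$.

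**Lemma 2.** *For every $\nu$ on $K$ and every $s\in\Theta$,*
$$\sum_{|\gamma|\le L}\Big|\int\psi_\gamma\,(\phi_\nu-\phi_s)\Big|\ge\kappa\,\Gamma(\nu).$$

*Proof.* Let $\Psi(f)=(\int\psi_\gamma f)_\gamma$. The vectors $\Psi(\phi_\nu)$ lie in a compact convex set on which $\Psi_0>0$. Each cumulant of $f^\sharp$ is a polynomial in the ratios $\Psi_\gamma/\Psi_0$, so it is a Lipschitz function of $\Psi$ on a fixed neighborhood of that set.

If $\Psi(\phi_s)$ lies in this neighborhood, the claim follows because $\phi_s^\sharp$ is Gaussian and its cumulants of order at least three vanish. Otherwise the left side is at least a positive constant, while $\Gamma$ is bounded. ∎

Each $\psi_\gamma$ lies in $L_2\cap L_\infty$. Apply Lemma 1 to the $\psi_\gamma$ that maximizes $\sum_m|e_m|$. By Lemma 2, every optimal plan of order $2M$ gives
$$R_M(c,\lambda)^{1/2}\ge\kappa\sum_{m=1}^{2M}\widetilde w_m\Gamma(\nu_m),\tag{5}$$
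with $\kappa$ depending only on $K$. The same bound holds for the $L_1$ error.

To evaluate $\Gamma$, note that $\phi_\theta(x)e^{-|x|^2/2}=z(\theta)\phi_{T\theta}(x)$, where $z$ is smooth and positive and
$$T(\mu,\Sigma)=\big((I+\Sigma)^{-1}\mu,\ I-(I+\Sigma)^{-1}\big).$$
Thus $\phi_\nu^\sharp$ is a mixture of Gaussians with random parameter $(X,S)=T\theta$, where $\theta$ has the *tilted law* proportional to $z\,d\nu$. Since $z$ is bounded above and below on $K$, the total variance of this law is comparable to $V(\nu)$.

If $\Sigma$ is constant under $\nu$, the cumulants of $\phi^\sharp_\nu$ of order at least three are those of $X$. In general, take a unit vector $u$ and put $\xi=u^\top(X-\mathbb EX)$ and $\zeta=u^\top Su$. The fourth cumulant of $\phi_\nu^\sharp$ in direction $u$ is
$$\mathbb E\xi^4-3(\mathbb E\xi^2)^2+6\operatorname{Cov}(\xi^2,\zeta)+3\operatorname{Var}\zeta.\tag{6}$$

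### C. Proof of Theorem 1

Let $G$ be uniform on $4M$ points of $K$ at mutual distances at least $h$. Consider a plan of order at most $2M$. Each cluster mean is at distance less than $h/2$ from at most one of the points. At least half of the points are therefore at distance at least $h/2$ from every cluster mean, and
$$\sum_m\widetilde w_mV(\nu_m)\ge h^2/8.\tag{7}$$
Suppose that, for some $j\ge2$, every $\nu$ on these points satisfies $\Gamma(\nu)\ge\kappa V(\nu)^{j/2}$. Then (5), (7) and Jensen's inequality give $R_M(c,\lambda)\ge\kappa h^{2j}$. We choose the points in three ways.

**Case 1 ($q\ge1$).** Take a $q$-dimensional affine space, through a relative interior point of $K$, on which $\theta\mapsto\Sigma$ is injective. On its intersection with $K$, the map $\theta\mapsto S$ is bi-Lipschitz. Choose the points in a cube of diameter $\eta$ in this intersection.

For symmetric $H$, the average of $(u^\top Hu)^2$ over unit vectors is at least $\kappa|H|^2$. Hence some $u$ has $\operatorname{Var}\zeta\ge\kappa V(\nu)$. We also have $|\xi|\le C\eta$ and $\mathbb E\xi^2+\operatorname{Var}\zeta\le CV(\nu)$. The first three terms of (6) are thus at most $C\eta V(\nu)$ in absolute value. For a small fixed $\eta$ we obtain $\Gamma(\nu)\ge\kappa V(\nu)$. We may take $j=2$ and $h=\kappa M^{-1/q}$.

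**Case 2 ($p\ge2$).** On a slice of fixed covariance through a relative interior point of $K$, the vector $X$ is an invertible linear image of $\mu$. It ranges over a $p$-dimensional convex set. Choose the points so that $X$ lies on a fixed $(p-1)$-dimensional sphere in this set, with center $o$.

Put $Y=X-\mathbb EX$ and $y=\mathbb EX-o$. Since $|Y|^2+2y^\top Y$ is constant,
$$\operatorname{Var}|Y|^2=-2\,\mathbb E\big[|Y|^2\,y^\top Y\big]\le C\Gamma(\nu).$$
On the other hand,
$$\operatorname{Var}|Y|^2=\sum_{i,l}\operatorname{cum}(Y_i,Y_i,Y_l,Y_l)+2|\operatorname{Cov}Y|^2\ge\kappa V(\nu)^2-C\Gamma(\nu).$$
We may take $j=4$ and $h=\kappa M^{-1/(p-1)}$.

**Case 3 ($p=1$).** There is an absolute integer $L\ge4$ with the following property. If a law on $\mathbb R$ has mean zero, variance one, and cumulants of orders $3,\dots,L$ at most $1/L$ in absolute value, then it charges every open interval of length $1/9$ in $[-1,1]$. Otherwise, by the method of moments, a sequence of counterexamples would converge to the standard normal law, and that law would miss an interval.

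On a slice of fixed covariance, write $X=x_0+Ux_1$ with $x_1\ne0$ and $U\in[0,1]$. Choose the points so that $U$ lies in the middle-thirds Cantor set. Suppose $U$ has standard deviation $\sigma>0$, and note that $\sigma\le1/2$.

The interval $[\mathbb EU-\sigma,\mathbb EU+\sigma]$ contains a triadic interval of length greater than $\sigma/3$. The open middle third of that interval misses the Cantor set. Hence some cumulant of $U$ of order between $3$ and $L$ is at least $\sigma^L/L$ in absolute value. We may take $j=L$ and $h=\kappa M^{-\log_23}$, which gives $\beta_0=2L\log_23$. ∎

### D. Proof of Theorem 2

Fix a unit vector $v$ parallel to $K$, with nonzero covariance part if $q\ge1$. Put $j=2$ if $q\ge1$ and $j=3$ if $q=0$. Define
$$P_{x,\ell}=\tfrac23\delta_x+\tfrac13\delta_{x+\ell v},$$
and let $W_4$ be the Wasserstein distance of order four on the parameter space.

**Lemma 3.** *There is $\epsilon_0>0$, depending only on $K$, with the following property. If $x\in K$, $0<\ell\le\epsilon_0$, and $\nu$ is a distribution on $K$ with $W_4(\nu,P_{x,\ell})\le\epsilon_0\ell$, then $\Gamma(\nu)\ge\epsilon_0\ell^j$.*

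*Proof.* Otherwise there is a sequence along which $\ell\to0$, $W_4(\nu,P_{x,\ell})/\ell\to0$, $\Gamma(\nu)/\ell^j\to0$ and $x\to x_*$. Write $DT(x_*)v=(y,H)$, and let $\chi$ be Bernoulli with mean $1/3$.

The density of the tilted law with respect to $\nu$ is bounded and tends to one in probability. Also, $T$ is Lipschitz on $K$. Under the tilted law, $(T\theta-Tx)/\ell$ therefore converges to $\chi\cdot(y,H)$ together with its moments up to order four.

If $q\ge1$, then $H\neq0$. For a suitable $u$, the expression (6) divided by $\ell^2$ tends to $\frac23(u^\top Hu)^2>0$. If $q=0$, then $y\ne0$, and the third cumulant in direction $y/|y|$ divided by $\ell^3$ tends to $\frac2{27}|y|^3>0$. Both are contradictions. ∎

Take $h=\kappa M^{-1/k}\le\min\{1,\rho_0,\epsilon_0\}$. Choose *sites* $x_1,\dots,x_{2M}$ at mutual distances at least $h$, with all segments $[x_i,x_i+hv]$ in $K$. By (5), it suffices to find a mixture and an optimal plan of order $2M$ whose clusters all satisfy the hypothesis of Lemma 3 with $\ell\ge\kappa h$.

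Put $\Lambda=h^r/\lambda\in(0,\infty]$. We distinguish two cases, using a large constant $\Lambda_0$ that is fixed in the first.

**Case I ($\Lambda\ge\Lambda_0$).** Put $a_1=2^{-r}a$ and $b=2^{-r-2}a_1$. Fix $\alpha\in(0,1/4]$ with $A(2\alpha)^r\le b$ and $A\alpha^r\le a_1/8$. Let
$$\ell=\alpha^2h,\qquad G=\frac1{2M}\sum_iP_{x_i,\ell},$$
and take an optimal plan of order $2M$.

Write $t_{im}=\varrho(x_i,s_m)/h$ and $g_{im}=\exp(-t_{im}^r)$. A $\varrho$-ball of radius $th$ contains at most $C(1+t)^k$ sites. Hence, for every $m$,
$$\sum_i(1+t_{im})^4g_{im}\le C.\tag{8}$$
For either atom $\theta$ of the pair at $x_i$, condition (3) gives
$$\begin{aligned}c(\theta,s_m)&\ge a_1t_{im}^rh^r&&\text{if }t_{im}>\alpha,\\ c(\theta,s_m)&\le bh^r&&\text{if }t_{im}\le\alpha,\\ c(\theta,x_i)&\le\tfrac18a_1\alpha^rh^r.\end{aligned}\tag{9}$$

Call site $i$ *good* if exactly one index $m$ has $t_{im}<1/2$, and this index has $t_{im}\le\alpha$. Call that center good as well. All other sites and centers are *bad*. A center has $t_{im}<1/2$ for at most one site, so there are equally many bad sites and bad centers, say $B$.

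Call a bad site *empty* if $t_{im}>\alpha$ for all $m$. A nonempty bad site has at least two centers with $t_{im}<1/2$, and both are bad. At least $B/2$ sites are therefore empty.

We show that $B=0$ by moving the bad centers onto the bad sites, one to each. Suppose first that $\lambda=0$. By (9), the good center of a good site is strictly cheapest for both its atoms, so the move does not raise the cost there. The total cost changes by at most
$$\frac B{2M}\Big(\frac18-\frac12\Big)a_1\alpha^rh^r.$$
Optimality forces $B=0$, and the clusters are exactly the pairs $P_{x_i,\ell}$.

Now let $\lambda>0$, and require $\Lambda_0\ge2/a_1$. By (9), for an atom $\theta$ at site $i$,
$$F(\theta,s_m)\le e^{-a_1\Lambda t_{im}^r/2}g_{im}\ \text{ if }t_{im}>\alpha,\qquad e^{-b\Lambda}\le F(\theta,s_m)\le e\,g_{im}\ \text{ if }t_{im}\le\alpha.$$
In particular, if site $i$ is good with center $s_l$, then
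$$F(\theta,s_m)/F(\theta,s_l)\le e^{-b\Lambda}g_{im}\qquad(m\ne l).\tag{10}$$

Let $Z'$ be the function in (2) after the move. At a good site, (10) gives
$$\log Z(\theta)-\log Z'(\theta)\le\sum_{m\text{ bad}}g_{im}.$$
At a bad site, the bounds on $F$, the last line of (9) and $\log y\le y$ give
$$\log Z(\theta)-\log Z'(\theta)\le e\sum_mg_{im}+a_1\alpha^r\Lambda\Big(\frac18-\frac12\mathbf 1\{i\text{ is empty}\}\Big).$$
By (8), the terms $g_{im}$ with $m$ bad add up to at most $CB$. So do the terms with $i$ bad and $m$ good, because the good centers lie within distance $h$ of distinct sites. Summing over all sites, we get
$$2M\int(\log Z-\log Z')\,dG\le B\,\big(C-a_1\alpha^r\Lambda/8\big).$$
The left side is nonnegative by optimality. For large $\Lambda_0$ this forces $B=0$.

Relabel so that $s_i$ is the good center of $x_i$. By (2) and (10), an atom at site $i$ sends at most the fraction $e^{-b\Lambda}g_{im}$ of its mass to center $m\ne i$. The $m$th column of $2M\pi$ is thus obtained from $P_{x_m,\ell}$ by removing mass at most $Ce^{-b\Lambda}$ and adding mass at most $Ce^{-b\Lambda}$.

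An atom at site $i$ lies within $C(1+t_{im})h$ of $x_m$. By (8), the added mass has fourth moment about $x_m$ at most $Ce^{-b\Lambda}h^4$. Therefore
$$W_4(\nu_m,P_{x_m,\ell})^4\le Ce^{-b\Lambda}h^4\le(\epsilon_0\ell)^4$$
once $\Lambda_0$ is large enough. We fix such a $\Lambda_0$.

**Case II ($\Lambda<\Lambda_0$).** We use the fact, familiar from deterministic annealing [18], that strong regularization prevents nearby atoms from being separated. Let $\ell=\alpha_1h$ with a small constant $\alpha_1$. Let $G$ have $4M$ atoms on $[x_1,x_1+\ell v]$ and satisfy $W_4(G,P_{x_1,\ell})\le\epsilon_0\ell/2$.

In an optimal plan of order $2M$, all weights are positive by (2), so every center is a barycenter. Comparison with $x_1$ gives $\int c(\theta,s_m)\,d\nu_m\le A\ell^r$. For small $\alpha_1$, condition (3) then places $s_m$ within $C\ell$ of the segment. A second use of (3) gives
$$0\le c(\theta_n,s_m)/\lambda\le C\alpha_1^r\Lambda_0\qquad\text{for all }n,m.$$
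By (2), the densities $d\nu_m/dG$ tend to one as $\alpha_1\to0$, uniformly in $m$, $M$ and $\lambda$. The support of $G$ has diameter at most $\ell$, so a small fixed $\alpha_1$ ensures $W_4(\nu_m,G)\le\epsilon_0\ell/2$. Lemma 3 applies to every cluster.

In both cases, (5) yields $R_M(c,\lambda)\ge\kappa h^{2j}$. ∎

## Appendix C. Proofs of the Upper Bounds

### A. Proof of Theorem 3

We work in a compact convex subset of $\Theta$ that contains $K$ and all barycenters. On this set, $\varrho$ is comparable to the Euclidean distance. Let $\nu$ be a cluster with mean $\bar\theta$ and barycenter $s$. By (3) and comparison of $s$ with $\bar\theta$,
$$\kappa V(\nu)\le\kappa\int|\theta-s|^2d\nu\le\int c(\theta,s)\,d\nu\le AV(\nu).\tag{11}$$
Thus $J$ is comparable to $\sum_m\widetilde w_mV(\nu_m)$.

For $\theta\in K$, condition (3) gives $\nabla_sc(\theta,\theta)=0$ and $H(\theta):=\nabla_s^2c(\theta,\theta)\succeq2aI$. Hence
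$$\nabla_sc(\theta,s)=H(\bar\theta)(s-\theta)+O\big(|\theta-s|^2+|\theta-\bar\theta|^2\big).$$
The left side integrates to zero under $\nu$, so $|s-\bar\theta|\le CV(\nu)$.

Write $v=\theta-\bar\theta=(v_\mu,v_\Sigma)$. Since $V(\nu)^2\le C\int|v|^3d\nu$, Taylor expansion in $L_2$ gives
$$\phi_\nu-\phi_s=\frac12\int D^2\phi_{\bar\theta}[v,v]\,d\nu-D\phi_{\bar\theta}[s-\bar\theta]+O\Big(\int|v|^3d\nu\Big).\tag{12}$$
The right side has norm at most $CV(\nu)$. Summing over clusters with weights $\widetilde w_m$ proves the upper bound.

For the lower bound, fix an atom $\theta_0$ of $G$. Evaluating both derivatives in (12) at $\theta_0$ leaves a total remainder of norm at most $C\eta V(\nu)$. The Fourier transforms of $D\phi_{\theta_0}[v]$ and $D^2\phi_{\theta_0}[v,v]$ are $Q_v\widehat\phi_{\theta_0}$ and $Q_v^2\widehat\phi_{\theta_0}$, where
$$Q_v(t)=\mathrm i\,t^\top v_\mu-\tfrac12t^\top v_\Sigma t.$$

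Consider the finite-dimensional space of functions whose Fourier transform is $Q\widehat\phi_{\theta_0}$ for a polynomial $Q$ of degree at most four. Let $\mathcal L$ assign to such a function the average of the quartic part of $Q$ over the unit sphere. Extend $\mathcal L$ to $L_2$ by orthogonal projection. Its norm is bounded uniformly over $\theta_0\in K$.

The functional $\mathcal L$ vanishes on all first derivatives $D\phi_{\theta_0}[\cdot]$. Moreover,
$$\mathcal L\big(D^2\phi_{\theta_0}[v,v]\big)\ge\kappa|v_\Sigma|^2.$$
If $p=0$, then $|v_\Sigma|\ge\kappa|v|$ for every $v$ parallel to $K$. Hence $\operatorname{Re}\mathcal L(\phi_\nu-\phi_s)\ge(\kappa-C\eta)V(\nu)$. The same functional serves for all clusters. Choosing $\eta$ small and summing gives $\|\phi_G-\phi_{\widetilde G}\|_2\ge\kappa J$. ∎

### B. Proof of Theorem 4

Put $h=M^{-1/k}$ and take an optimal plan with $\lambda=0$. The set $K$ has a $Ch$-net of at most $M$ points, so $J\le Ch^2$. Theorem 3 gives the first claim.

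For the KL cost, $s_\nu-\bar\theta=(0,\operatorname{Cov}_\nu\mu)$. The first derivative in (12) then cancels the part of the second derivative that is quadratic in $v_\mu$, as the formula for $Q_v$ shows. For any $K$ we obtain
$$\|\phi_\nu-\phi_{s_\nu}\|_2\le C\int\big(|v|^3+|v||v_\Sigma|\big)\,d\nu.\tag{13}$$
An ISE barycenter minimizes $\|\phi_\nu-\phi_s\|_2$, so it obeys the same bound.

Now let $q=0$, so that $v_\Sigma=0$. Put $f(\theta)=\min_mc(\theta,s_m)$, which is at most $C$ on $K$. We have
$$\int|v|^3d\nu_m\le8\int|\theta-s_m|^3d\nu_m\le C\int f^{3/2}d\nu_m.$$
It therefore suffices to prove $\int f^{3/2}dG\le Ch^3$. We first show that
$$\int\big(f(\theta)-c(\theta,y)\big)_+dG(\theta)\le Ch^2/M\qquad\text{for every }y\in K.\tag{14}$$

For $M<4$, this follows from $J\le Ch^2$. If some center has weight zero, moving it to $y$ shows that the integral vanishes. Otherwise, let $J_m=\widetilde w_m\int f\,d\nu_m$. More than $M/2$ clusters have both $\widetilde w_m\le4/M$ and $J_m\le4J/M$. Two of them, say clusters 1 and 2, have means within $Ch$ of each other.

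Serve both clusters by a single center at the mean of cluster 1. By (3) and (11), this costs $\tau\le Ch^2/M$. Place the freed center at $y$, and let the mass of the other clusters move to $y$ whenever that is cheaper. Optimality gives
$$\sum_{m\ge3}\widetilde w_m\int\big(f-c(\cdot,y)\big)_+d\nu_m\le\tau-J_1-J_2.$$
Clusters 1 and 2 contribute at most $J_1+J_2$ to the integral in (14), so (14) follows.

Integrate (14) over $y\in K$ with respect to $k$-dimensional volume. The integrand is at least $f(\theta)/2$ when $A|y-\theta|^2\le f(\theta)/2$. By convexity of $K$, these $y$ have volume at least $\kappa f(\theta)^{k/2}$. Hence
$$\int f^{(k+2)/2}dG\le Ch^{k+2}.$$
Since $k+2\ge3$, Hölder's inequality gives $\int f^{3/2}dG\le Ch^3$. ∎

### C. Proof of Theorem 5

Let $h=1/\lfloor M^{1/(p+2q)}\rfloor$. Choose affine coordinates on $K$ such that the covariance depends only on the last $q$ of them. Divide the range of each of the first $p$ coordinates into $1/h$ equal parts, and the range of each other coordinate into $1/h^2$ equal parts. This partitions $K$ into at most $M$ sets $K_i$. Each has diameter at most $Ch$, and the covariance varies on it by at most $Ch^2$. By (13),
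$$\|\phi_\nu-\phi_{s_\nu}\|_2\le Ch^3\qquad\text{for every }\nu\text{ on one }K_i.\tag{15}$$

Since $q<p\le d$, the set $K$ has empty interior in $\Theta$. We can therefore choose disjoint finite sets $E_i\subset\Theta\setminus K$, inside a fixed compact set, such that each $E_i$ has a point within $h^3$ of every $s_\nu$. Define
$$c_M(\theta,s)=\begin{cases}0&\text{if }s=\theta,\\ D_{\rm KL}(\phi_\theta\|\phi_s)&\text{if }\theta\in K_i\text{ and }s\in E_i\text{ for some }i,\\ h^{-3}&\text{otherwise.}\end{cases}$$
This cost vanishes exactly on the diagonal. It is admissible because $\int c_M(\theta,s)\,d\nu$ takes finitely many values as $s$ varies.

Take an optimal plan with $\lambda=0$. Every center of positive weight lies in $K\cup\bigcup_iE_i$, since any other center would be improved by moving it to an atom of its cluster. The densities of these centers are therefore bounded in $L_2$.

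Using one center from each $E_i$ costs at most $C$. The optimal plan thus moves mass at most $Ch^3$ under the third line of the definition, and this mass contributes at most $Ch^3$ to the $L_2$ error. Mass moved under the first line contributes nothing.

Finally, consider a center $s\in E_i$ that receives mass from $K_i$. Let $\nu$ be the normalized restriction of its cluster to $K_i$. Moving $s$ within $E_i$ does not change the cost of the rest of the cluster. By Appendix A, $s$ therefore minimizes $D_{\rm KL}(\phi_{s_\nu}\|\phi_s)$ over $E_i$, which gives $|s-s_\nu|\le Ch^3$. With (15), we get $\|\phi_\nu-\phi_s\|_2\le Ch^3$. Summing the three contributions yields $D_{\rm ISE}(G,\widetilde G)\le Ch^6$. ∎

### D. Proof of Proposition 1

Let $n$ be the largest integer with $\binom{n+d}d\le M$. By Carathéodory's theorem, there is $G'$ on at most $M$ atoms of $G$ such that $\phi_G$ and $\phi_{G'}$ have the same moments up to order $n$.

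Let $\Delta$ be the difference of their characteristic functions. For real $t$, the entire function $z\mapsto\Delta(zt)$ has a zero of order at least $n+1$ at the origin. It is bounded by $Ce^{C|t|^2}$ on $|z|=e$, so the maximum principle gives $|\Delta(t)|\le Ce^{C|t|^2-n}$.

Use this bound for $|t|^2\le n/(2C)$, and use $|\Delta(t)|\le2e^{-\kappa|t|^2}$ elsewhere. Plancherel's theorem gives $D_{\rm ISE}(G,G')\le Ce^{-\kappa n}$. Since $n+1\ge\kappa M^{1/d}$, the bound (4) follows. ∎
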